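# THE WORST-CASE COST OF ACCELERATING THE METHOD OF ALTERNATING PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Deutsch, Hundal, and Park showed that an exact line search can slow down the method of alternating projections (MAP). We determine by how much, at each fixed accuracy. Suppose that $n$ sweeps of the MAP through $k$ subspaces reduce the relative error to $\varepsilon\in(0,1)$, and fix $\theta$ with $\varepsilon<\theta<\sqrt{(1+\varepsilon^2)/2}$. For large $n$, the worst-case number of accelerated sweeps needed to reach relative error $\theta$ from the same point has the exact order $n\min\{n,k\}$. For fixed $\theta<1$ above the threshold $\sqrt{(1+\varepsilon^2)/2}$, the order is $n$. For a general nonexpansive linear operator, we show that the accelerated algorithm always converges in norm, as those authors asked. However, on a shift it can turn an error $O(n^{-\alpha})$ into one that is at least $n^{-\alpha/2-o(1)}$ infinitely often. For $0<\alpha<1/2$ we prove the matching upper bound.

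## 1. Introduction

Let $P_1,\dots,P_k$ be the orthogonal projections onto closed subspaces $M_1,\dots,M_k$ of a real Hilbert space $X$. Put $T=P_k\cdots P_1$ and $M=\bigcap M_i=\operatorname{Fix}T$. By the theorem of von Neumann [13] and Halperin [11], $T^nx\to P_Mx$ for every $x$. This iteration is the method of alternating projections (MAP), and for hyperplanes it is Kaczmarz's method. Gubin, Polyak, and Raik [9] and Gearhart and Koshy [8] proposed replacing $Tx$ by the point $A_T(x)$ nearest to $P_Mx$ on the line through $x$ and $Tx$. The resulting *accelerated algorithm* has iterates $A_T^N(Tx)$. It makes sense for every nonexpansive linear $T$.

The two algorithms were compared, from a common starting point, by Bauschke, Deutsch, Hundal, and Park [5]. They proved that the accelerated one is never slower if $k=2$, or if $T$ is selfadjoint and nonnegative. They also found five subspaces and a point for which the MAP terminates while the accelerated algorithm does not [5, Example 3.24]. In that example, though, every accelerated step still divides the error by at least four. One might therefore hope that their positive results extend to all $k$ if a fixed multiple of the number of sweeps, and a small loss of accuracy, are allowed.

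We show that this is false, and find what is true instead. Fix $0<\varepsilon<1$, and consider all problems with $k$ subspaces in which the initial error is at most $1$ and the error after $n$ sweeps of the MAP is at most $\varepsilon$. As $n\to\infty$, with $N$ and $k\ge2$ depending on $n$, the largest possible error after $N$ accelerated sweeps tends to

$$
\begin{cases}
1 & \text{if } N\ll n,\\[2pt]
\sqrt{(1+\varepsilon^2)/2} & \text{if } n\ll N\ll n\min\{n,k\},\\[2pt]
\varepsilon & \text{if } n\min\{n,k\}\ll N,
\end{cases}
$$

where $a\ll b$ means $a/b\to0$ (Theorem 3.2). The middle value is approached by hyperplanes in $\mathbb R^{10}$, chosen according to $n$ (Theorem 3.5). For instance, with the order of $n$ hyperplanes, Kaczmarz's method may remove 99% of the error in $n$ sweeps, while its accelerated version needs the order of $n^2$ sweeps to remove 30%.

Our upper bounds also answer the Open Problem of [5]: the accelerated algorithm converges in norm for every nonexpansive linear operator (Corollary 2.6). Weak convergence was proved in [4]. Norm convergence of relaxed iterations with parameters in $[0,1]$ was proved in [3] under a divergent-series condition, but the line search is not confined to that interval.

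For general operators the slowdown can recur along a single orbit. For each $\alpha>0$ we construct an orbit of a shift that decays like $O(n^{-\alpha})$, while the accelerated orbit is not $O(n^{-\beta})$ for any $\beta>\alpha/2$ (Theorem 4.1). When $\alpha<1/2$, no nonexpansive linear operator does worse (Theorem 4.4).

Later work extends the scheme to affine subspaces [16] and to larger search spaces [15], and proves linear convergence of such variants [17]. The map $A_T$ is also the residual map of GMRES(1) for $I-T$. Its worst-case asymptotic factor is found in [12] when $T$ is symmetric or skew-symmetric. To our knowledge, the size of the possible slowdown from a common starting point has not been determined before.

## 2. Upper bounds for the accelerated algorithm

Throughout, $T$ is a linear operator on $X$ with $\|T\|\le1$, $M:=\operatorname{Fix}T$, and $B:=I-T$. Thus $\langle y,By\rangle\ge0$ for all $y$. The accelerated mapping is

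$$
A_T(y):=y-t_yBy,\qquad t_y:=\frac{\langle y,By\rangle}{\|By\|^2},
$$

with $t_y:=1$ if $By=0$. We use three facts from [5, Lemmas 3.3, 3.8, and 3.9]: both $T$ and $A_T$ leave $M^\perp$ invariant, both commute with translation by elements of $M$, and $t_y\ge\frac12$ always. It therefore suffices to consider starting points in $M^\perp$, for which the error is the norm.

For $z_0\in M^\perp$ we write

$$
z_j:=A_T^j(z_0),\qquad t_j:=t_{z_j},\qquad r_j:=\|z_j\|.
$$

Since $z_{j+1}\perp z_j-z_{j+1}$,

$$
\delta_j:=r_j^2-r_{j+1}^2=t_j^2\|Bz_j\|^2. \tag{2.0.1}
$$

The accelerated algorithm started at $x\in M^\perp$ is the case $z_0=Tx$, in which $r_0\le\|x\|$ and $\|T^nz_0\|\le\|T^nx\|$.

**Lemma 2.1.**

(1) *For each $n\in\mathbb N$, the sequence $(r_j^2+\|T^nz_j\|^2)_j$ is nonincreasing.*

(2) *If $U=T^s$ with $s\in\mathbb N$, or $U=e^{-sB}$ with $s>0$, then for every $N$,*

$$
\sum_{j<N}\bigl(r_j^2-\|Uz_j\|^2\bigr)\le4s\,r_0^2 .
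$$

*Proof.* Let $0<h\le1$. The operator $S:=I-hB$ is nonexpansive, commutes with $B$, and satisfies $\|y\|^2-\|Sy\|^2\le2h\langle y,By\rangle$. Take $y=S^lz_j$. Then $S^lz_{j+1}=y-t_jBy$ and $t_j^2\|By\|^2\le\delta_j$, so

$$
\|S^lz_{j+1}\|^2\le\|S^lz_j\|^2-\frac{t_j}{h}\bigl(\|S^lz_j\|^2-\|S^{l+1}z_j\|^2\bigr)+\delta_j. \tag{2.1.1}
$$

With $h=1$ and $l=n$ this gives (1).

Now sum (2.1.1) over $j<N$ and $l<m$. Since $t_j\ge\frac12$ and $\sum\delta_j\le r_0^2$, we obtain

$$
\sum_{j<N}\bigl(r_j^2-\|S^mz_j\|^2\bigr)\le4mh\,r_0^2 .
$$

For (2), take $h=1$ and $m=s$, or take $h=s/m$ and let $m\to\infty$. □

**Theorem 2.2.** *For all $n,N\in\mathbb N$,*

$$
r_N^2\le\frac{r_0^2+\|T^nz_0\|^2}{2}+\frac{2n}{N}\,r_0^2 .
$$

*Proof.* By Lemma 2.1(1), for $j<N$ we have

$$
r_j^2-\|T^nz_j\|^2\ge2r_N^2-r_0^2-\|T^nz_0\|^2 .
$$

Sum over $j$ and apply Lemma 2.1(2). □

To get below this level we use the resolvents $F_K:=(I+KB)^{-1}$, $K>0$. Since $B$ is bounded and $\langle y,By\rangle\ge0$, they exist, and both $F_K$ and $I-F_K=KBF_K$ are nonexpansive.

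**Lemma 2.3.** *For $y\in X$, $K>0$, and integers $n,j\ge0$,*

(1) $\|y\|\le\|F_Ky\|+K\|By\|$;

(2) $\|F_Ky\|\le\|T^ny\|+K^{-1}\sum_{l<n}\|T^ly\|$;

(3) $\|F_Kz_j\|^2\le\|F_Kz_0\|^2+K^{-2}\sum_{l<j}t_l^2r_l^2$.

*Proof.* For (1), write $y=F_Ky+KF_KBy$. For (2), apply $F_K$ to $y=T^ny+B\sum_{l<n}T^ly$. For (3), sum the inequalities

$$
\|F_Kz_{l+1}\|^2\le\|F_Kz_l\|^2+t_l^2\|BF_Kz_l\|^2\le\|F_Kz_l\|^2+K^{-2}t_l^2r_l^2 .\qquad\square
$$

The number of subspaces enters only through the next lemma. It is a quantitative form of the known sector condition for products of projections (see [6] and [2]).

**Lemma 2.4.** *If $T=P_k\cdots P_1$, then $\|Be^{-sB}\|\le k/s$ for all $s>0$.*

*Proof.* We work in the complexification of $X$. Given $u=u_0$, put $u_l:=P_lu_{l-1}$ and $d_l:=u_{l-1}-u_l$. Then $d_l\perp u_l$, $u=u_l+d_1+\dots+d_l$, and $Bu=\sum d_l$. Hence $\langle Bu,u\rangle=\sum_{j\le l}\langle d_l,d_j\rangle$, and so

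$$
\operatorname{Re}\langle Bu,u\rangle=\tfrac12\|Bu\|^2+\tfrac12\sum\|d_l\|^2,\qquad
|\operatorname{Im}\langle Bu,u\rangle|\le\tfrac{k-1}{2}\sum\|d_l\|^2 .
$$

(The first identity also underlies [16, Lemma 4.1].) Thus $|\langle Bu,u\rangle|\le k\operatorname{Re}\langle Bu,u\rangle$.

If $|\zeta-s|\le s/k$, it follows that $\operatorname{Re}\langle\zeta Bu,u\rangle\ge0$ for all $u$, and hence $\|e^{-\zeta B}\|\le1$. Cauchy's estimate for the derivative at $\zeta=s$ gives the result. □

From now on, $k=\infty$ means that $T$ is an arbitrary nonexpansive linear operator.

**Theorem 2.5.** *Let $T$ be a product of $k$ orthogonal projections, or let $k=\infty$. Suppose that $n\in\mathbb N$, $r_0\le1$, $\|T^nz_0\|\le\varepsilon$, and $0<\eta<1$. Then*

$$
r_N\le\varepsilon+\eta\qquad\text{whenever}\quad N\ge4e^{16/\eta^4}\,n\min\{n,k\}.
$$

*Proof.* Assume that $r_N>\varepsilon+\eta$. Put $L:=e^{8/\eta^4}$ and $\ell_j:=(n^2+\sum_{l<j}t_l^2)^{1/2}$. Lemma 2.3(2) gives $\|F_Kz_0\|\le\varepsilon+n/K$. By Lemma 2.3(3) and the triangle inequality in $\mathbb R^2$,

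$$
\|F_Kz_j\|\le\varepsilon+\ell_j/K. \tag{2.5.1}
$$

For $j\le N$, Lemma 2.3(1) with $K=2\ell_j/\eta$ now yields $\|Bz_j\|\ge\eta^2/(4\ell_j)$. By (2.0.1),

$$
\ell_{j+1}^2=\ell_j^2+\delta_j\|Bz_j\|^{-2}\le\ell_j^2\,(1+16\eta^{-4}\delta_j).
$$

Since $\sum\delta_j\le1$, we get $\ell_N\le Ln$. But $\ell_N^2>N/4$, so $N<4L^2n^2$.

If $k$ is finite, take $K=4Ln/\eta$ and $s=4Kk/\eta$. Apply $e^{-sB}$ to $z_j=F_Kz_j+KBF_Kz_j$. By (2.5.1) and Lemma 2.4,

$$
\|e^{-sB}z_j\|\le\varepsilon+\frac{Ln}{K}+\frac{Kk}{s}=\varepsilon+\frac\eta2\qquad(j\le N).
$$

Lemma 2.1(2) then gives $\frac34\eta^2N\le4s$. Hence $N<86\eta^{-4}Lnk\le4L^2nk$. □

**Corollary 2.6.** *For every nonexpansive linear operator $T$ and every $x\in X$, the sequence $A_T^N(Tx)$ converges in norm to $P_Mx$.*

*Proof.* The operator $S:=\frac12(I+T)$ has $\operatorname{Fix}S=M$ and $A_S=A_T$. It satisfies $\|y-Sy\|^2\le\|y\|^2-\|Sy\|^2$, so $S^ny-S^{n+1}y\to0$ for all $y$. For a nonexpansive operator this implies $S^ny\to P_My$ [5, Corollary 2.3]. After scaling, apply Theorem 2.5 to $S$ and $z_0=Tx-P_Mx$, with $\varepsilon$ and $\eta$ arbitrarily small. □

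## 3. The worst case at a fixed accuracy

In this section we show that neither the level in Theorem 2.2 nor the order $n\min\{n,k\}$ in Theorem 2.5 can be improved.

**Definition 3.1.** Let $W_k(n,N,\varepsilon)$ be the supremum of $\|A_T^N(Tx)-P_Mx\|$ over all Hilbert spaces $X$, all products $T$ of $k$ orthogonal projections (all nonexpansive linear $T$ if $k=\infty$), and all $x$ such that

$$
\|x-P_Mx\|\le1,\qquad\|T^nx-P_Mx\|\le\varepsilon. \tag{3.1.1}
$$

This quantity is nonincreasing in $N$. It is nondecreasing in $k$, since a subspace may be repeated.

**Theorem 3.2.** *Fix $0<\varepsilon<1$. Along any sequence of triples $(n,N,k)$ with $n\to\infty$ and $2\le k\le\infty$, the following hold.*

(1) *If $N/n\to0$, then $W_k(n,N,\varepsilon)\to1$.*

(2) *If $N/n\to\infty$ and $N/(n\min\{n,k\})\to0$, then $W_k(n,N,\varepsilon)\to\sqrt{(1+\varepsilon^2)/2}$.*

(3) *If $N/(n\min\{n,k\})\to\infty$, then $W_k(n,N,\varepsilon)\to\varepsilon$.*

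We first record what this says about the number of sweeps.

**Corollary 3.3.** *Let $0<\varepsilon<\theta<1$, and let $N^*$ be the least $N$ with $W_k(n,N,\varepsilon)\le\theta$. There are positive constants $c,C,n_0$, depending only on $\varepsilon$ and $\theta$, such that for all $n\ge n_0$ and $2\le k\le\infty$,*

$$
\begin{aligned}
c\,n\min\{n,k\}&\le N^*\le C\,n\min\{n,k\} &&\text{if } \theta^2<(1+\varepsilon^2)/2,\\
c\,n&\le N^*\le C\,n &&\text{if } \theta^2>(1+\varepsilon^2)/2.
\end{aligned}
$$

*Proof.* The upper bounds follow from Theorems 2.5 and 2.2, and the second lower bound from Theorem 3.2(1).

If the first lower bound failed, then $N^*=o(n\mu)$ along a sequence with $n\to\infty$, where $\mu:=\min\{n,k\}$. On a subsequence, either $\mu$ is bounded or $\mu\to\infty$. The first case contradicts Theorem 3.2(1). The second contradicts Theorem 3.2(2) for $N=\max\{N^*,\lceil n\sqrt\mu\,\rceil\}$. □

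Our example rests on the fact that a closed cycle of projections onto complex lines produces a rotation. In optics this is Pancharatnam's phase [14]. We regard $\mathbb C^2$ as the real Hilbert space $\mathbb R^4$.

**Lemma 3.4.** *Let $m\ge3$ and $0<s<1$. There are $2m$ real hyperplanes in $\mathbb C^2$, with intersection $\{0\}$, such that the product of their projections acts on some complex line as multiplication by*

$$
\mu(m,s):=\bigl(1-s+se^{2\pi\mathrm i/m}\bigr)^m .
$$

*Proof.* Put $\zeta:=e^{2\pi\mathrm i/m}$ and $v_l:=(\sqrt{1-s},\sqrt s\,\zeta^{-l})$, so that $v_m=v_0$. The projection onto $\mathbb Cv_l$ is complex linear and sends $v_{l-1}$ to $(1-s+s\zeta)v_l$. It is also the product of the projections onto two real hyperplanes with orthogonal normals. The lines $\mathbb Cv_1,\dots,\mathbb Cv_m$ are distinct, so their intersection is $\{0\}$. □

**Theorem 3.5.** *Fix $0<\varepsilon<1$. Let $n\to\infty$ and $m\to\infty$, with $m=o(n)$ and $N=o(nm)$. Let $V_n$ be the supremum of $\|A_T^N(Tx)-P_Mx\|$ over products $T$ of projections onto $2m+8$ hyperplanes of $\mathbb R^{10}$, and over $x$ satisfying (3.1.1). Then*

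$$
\liminf V_n^2\ge\frac{1+\varepsilon^2}{2}.
$$

The example has three components. The first contracts slowly and carries most of the initial error when $\varepsilon$ is small. The second rotates slowly and is hardly damped, and the long steps of the line search move half of the squared norm of the first into it. The third is negligible at the start. Once the long steps have amplified it, it forces all later steps to be short.

*Proof.* We may assume $N\ge n$, since the error is nonincreasing in $N$. Put $p:=1-\varepsilon^2$. Fix $q\in(0,\varepsilon^2)$, $R>1$, $J\in\mathbb N$, and $g>0$ with $e^{-2g}+q<\varepsilon^2$. Implied constants may depend on these numbers. Set

$$
\gamma:=\frac gn,\qquad s:=\frac{R\gamma}{2\pi},\qquad\lambda:=1-\mu(m,s),\qquad\nu:=1-\mu(3,\tfrac13)=1-\frac{\mathrm i}{\sqrt{27}} .
$$

Write $\mathbb R^{10}=\mathbb R^2\oplus\mathbb C^2\oplus\mathbb C^2$. In the first summand take two lines whose angle has squared cosine $1-\gamma$. In the other two take the hyperplanes of Lemma 3.4 for $(m,s)$ and for $(3,\frac13)$. Extend each to a hyperplane of $\mathbb R^{10}$ by adding the remaining summands. This gives $2m+8$ hyperplanes with $M=\{0\}$, and a $T$-invariant subspace $Y\cong\mathbb R\oplus\mathbb C\oplus\mathbb C$ on which

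$$
B=\operatorname{diag}(\gamma,\lambda,\nu).
$$

The binomial theorem gives $\lambda=-ms(e^{2\pi\mathrm i/m}-1)+O(\gamma^2)$. Moreover,

$$
2\operatorname{Re}\lambda-|\lambda|^2=1-|\mu(m,s)|^2=1-\bigl(1-4s(1-s)\sin^2\tfrac\pi m\bigr)^m\sim\frac{2\pi R\gamma}{m}.
$$

Since $m\to\infty$ and $m\gamma\to0$, it follows that

$$
\frac\lambda\gamma\to-\mathrm iR,\qquad\operatorname{Re}\lambda\sim\frac{\pi R\gamma}{m},\qquad\frac{|\lambda|^2}{\operatorname{Re}\lambda}\to0. \tag{3.5.1}
$$

Define $x\in Y$ by $Tx=z_0:=(\sqrt p,\sqrt q,\gamma^{J+1})$. Then $\|x\|^2\to p+q<1$ and $\limsup\|T^nx\|^2\le e^{-2g}p+q<\varepsilon^2$. So (3.1.1) holds for large $n$.

Let $p_j,q_j,w_j$ be the squared moduli of the coordinates of $z_j$. Since $\lambda$ and $\nu$ are not real, $q_j$ and $w_j$ never vanish. We have

$$
t_j=\frac{\gamma p_j+(\operatorname{Re}\lambda)q_j+w_j}{\gamma^2p_j+|\lambda|^2q_j+\frac{28}{27}w_j}. \tag{3.5.2}
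$$

For large $n$ we have $\|By\|\ge\gamma\|y\|$ on $Y$. Also $|1-t\nu|^2=(1-t)^2+t^2/27$. Hence

$$
\tfrac12\le t_j\le1/\gamma,\qquad\tfrac1{27}t_j^2\,w_j\le w_{j+1}\le2t_j^2\,w_j. \tag{3.5.3}
$$

Now define sequences independent of $n$ and $J$ by $\bar p_0:=p$, $\bar q_0:=q$, and

$$
u_j:=\frac{\bar p_j}{\bar p_j+R^2\bar q_j},\qquad\bar p_{j+1}:=(1-u_j)^2\bar p_j,\qquad\bar q_{j+1}:=(1+R^2u_j^2)\bar q_j .
$$

**Claim 1.** *For $j\le J$, $(p_j,q_j)\to(\bar p_j,\bar q_j)$ as $n\to\infty$.*

This is clear for $j=0$. Suppose it holds for some $j<J$. By (3.5.3), $w_j\le2^j\gamma^{2J+2-2j}=o(\gamma^2)$. So (3.5.1) and (3.5.2) give $\gamma t_j\to u_j$ and $\lambda t_j\to-\mathrm iRu_j$. This proves the claim for $j+1$.

**Claim 2.** $\displaystyle\lim_{j\to\infty}\bar q_j\ge q+\frac p2\Bigl(1-\frac1{R^2q}\Bigr)$.

Since $R^2u_j\bar q_j=(1-u_j)\bar p_j$, we have

$$
\bar q_{j+1}-\bar q_j=u_j(1-u_j)\bar p_j,\qquad\bar p_j-\bar p_{j+1}=u_j(2-u_j)\bar p_j .
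$$

Thus $\bar p_j+\bar q_j\le1$ for all $j$. It follows that $u_j\ge\bar p_j/R^2$, and hence $\bar p_j\downarrow0$. The same two identities give

$$
\bar q_{j+1}-\bar q_j\ge\tfrac12(1-u_j)(\bar p_j-\bar p_{j+1}).
$$

Now use $u_j\le1/(R^2q)$ and sum over $j$.

**Claim 3.** $\sum_{j<N}t_j=O(n+N)$.

Put $h_j:=(\gamma p_j+(\operatorname{Re}\lambda)q_j)/w_j$. By (3.5.1), we may take $n$ so large that $\gamma$ and $|\lambda|^2/\operatorname{Re}\lambda$ are at most $1/108$, and $54|\lambda|^2\le\gamma\le|\lambda|$. Then (3.5.2) gives

$$
t_j\le1+h_j,\qquad\frac1{t_j}\le\frac1{108}+\frac2{h_j}. \tag{3.5.4}
$$

Both $(1-t_j\gamma)^2$ and $|1-t_j\lambda|^2$ are at most $1+t_j^2|\lambda|^2$. So, by (3.5.3),

$$
h_{j+1}\le27\bigl(t_j^{-2}+|\lambda|^2\bigr)h_j\le\Bigl(\frac{27}{t_j^2}+\frac1{2t_j}\Bigr)h_j .
$$

In particular, $h_{j+1}\le109h_j$ always, and

$$
h_j\ge216\quad\Longrightarrow\quad t_j\ge54\ \text{ and }\ h_{j+1}\le h_j/t_j. \tag{3.5.5}
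$$

Hence there is a first index $j_*$ with $h_{j_*}<216$. By induction, $h_j\le216\cdot109$ for all $j\ge j_*$. By (3.5.4), the steps with $j\ge j_*$ contribute $O(N)$ to the sum.

If $j_*\ge1$, then (3.5.5) gives $\prod_{j<j_*-1}t_j\le h_0\le\gamma^{-2J-2}$. Since $t_{j_*-1}\le1/\gamma$, we get

$$
\sum_{j<j_*}\log t_j\le(2J+3)\log(1/\gamma).
$$

These steps lie in $[54,1/\gamma]$, where $t/\log t$ is increasing. Therefore $\sum_{j<j_*}t_j\le(2J+3)/\gamma=O(n)$. This proves Claim 3.

Finally, $q_{j+1}\ge(1-2t_j\operatorname{Re}\lambda)q_j$. By Claim 3 and (3.5.1),

$$
\sum_{j<N}2t_j\operatorname{Re}\lambda=O\Bigl(\frac{n+N}{nm}\Bigr)\to0 .
$$

Thus $r_N^2\ge q_N\ge(1-o(1))q_J$, and Claim 1 yields $\liminf V_n^2\ge\bar q_J$. Let $J\to\infty$, then $R\to\infty$, and then $q\uparrow\varepsilon^2$. By Claim 2, $\liminf V_n^2\ge\varepsilon^2+\frac12(1-\varepsilon^2)$. □

*Proof of Theorem 3.2.* The upper bounds follow from $W_k\le1$, Theorem 2.2, and Theorem 2.5, respectively.

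For the lower bound in (2), let $m:=\bigl\lceil\sqrt{(N/n)\min\{n,k\}}\,\bigr\rceil$. Then $m\to\infty$, $m=o(\min\{n,k\})$, and $N=o(nm)$. Eventually $2m+8\le k$, so Theorem 3.5 applies.

For (1) and (3) we use the classical zigzag of exact line search (cf. [1]). Let $0<\gamma<\frac12$. The direct sum of two pairs of lines gives $T=P_2P_1$ on $\mathbb R^4$, with $M=\{0\}$, and orthonormal vectors $f_1,f_2$ such that $Bf_1=\gamma f_1$ and $Bf_2=\frac12f_2$. If $b^2=2\gamma a^2\ne0$, the step at $af_1+bf_2$ is $4/(1+2\gamma)$, and

$$
A_T(af_1+bf_2)=\rho\,(af_1-bf_2),\qquad\rho:=\frac{1-2\gamma}{1+2\gamma}.
$$

Choose a unit vector $x\in\operatorname{span}\{f_1,f_2\}$ such that $Tx$ has this form. Then

$$
\|T^nx\|\le(1-\gamma)^n,\qquad\|A_T^N(Tx)\|=\rho^N\|Tx\|,
$$

and $\|Tx\|\to1$ as $\gamma\to0$. The choice $\gamma=n^{-1}\log(1/\varepsilon)$ proves (1). Starting from $\varepsilon x$ and letting $\gamma\to0$ shows that $W_k(n,N,\varepsilon)\ge\varepsilon$ always, which proves (3). □

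## 4. Polynomial rates of convergence

The examples of Section 3 depend on $n$. We now give one operator and one starting point for which the slowdown recurs at infinitely many scales. The operator is nonexpansive and asymptotically regular, as in the Open Problem of [5], but it is a shift rather than a finite product of projections.

Let $E$ be a separable infinite-dimensional real Hilbert space, and let $\ell_2(E)$ be the space of square-summable sequences $y=(y(0),y(1),\dots)$ in $E$. Until the end of the proof of Theorem 4.1, $T$ is the backward shift $(Ty)(l):=y(l+1)$. Thus $M=\{0\}$, and $T^*$ is an isometry with $TT^*=I$.

**Theorem 4.1.** *For each $\alpha>0$ there is $x\in\ell_2(E)$ such that $\|T^nx\|\le(n+1)^{-\alpha}$ for all $n\ge0$, while*

$$
\limsup_{N\to\infty}N^\beta\|A_T^N(Tx)\|=\infty\qquad\text{for every }\beta>\alpha/2 .
$$

We prescribe the steps first, and then construct the orbit backwards. (A backward construction of slow line search orbits is used for a different method in [10].) Given numbers $t_j\ge1$, call a sequence $(y_j)_{j\ge0}$ **balanced** if for every $j$,

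$$
y_{j+1}=(I-t_jB)y_j\quad\text{and}\quad y_{j+1}\perp y_j-y_{j+1}. \tag{4.1.1}
$$

In that case $y_{j+1}=A_T(y_j)$.

For $t\ge1$ and $f\in E$, put $\rho:=1-1/t$ and

$$
G_t:=\frac1t\sum_{l\ge0}\rho^l(T^*)^{l+1},\qquad\kappa_t(f):=\sqrt{1-\rho^2}\,(f,\rho f,\rho^2f,\dots).
$$

Since $I-tB=t(T-\rho I)$, we have $(I-tB)G_t=I$ and $(I-tB)\kappa_t(f)=0$. The operator $G_t$ is a convex combination of powers of $T^*$ with mean exponent $t$, so

$$
\|G_ty-y\|\le t\|T^*y-y\|=t\sqrt{2\langle y,By\rangle}. \tag{4.1.2}
$$

If $\|f\|=1$, then $\|\kappa_t(f)\|=1$, and the initial entries alone give

$$
\langle\kappa_t(f),\kappa_{t'}(f)\rangle\ge(tt')^{-1/2}. \tag{4.1.3}
$$

For $\tau\ge1$ we use the weighted norm $\|y\|_\tau:=\bigl(\sum_l(1+l/\tau)^{2\alpha}\|y(l)\|^2\bigr)^{1/2}$. It satisfies $\|y\|\le\|y\|_\tau$ and $\|(T^*)^ly\|_\tau\le(1+l/\tau)^\alpha\|y\|_\tau$, and also

$$
\|T^ny\|\le\tau^\alpha(n+1)^{-\alpha}\|y\|_\tau. \tag{4.1.4}
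$$

Comparison with an integral shows that

$$
\sup_{t\ge1}\ \frac1t\sum_{l\ge0}(1-1/t)^l(2+l/t)^{2\alpha}<\infty. \tag{4.1.5}
$$

Hence there is $C_\alpha$ such that, for $1\le t\le\tau$,

$$
\|G_ty\|_\tau\le C_\alpha\|y\|_\tau,\qquad\|\kappa_t(f)\|_\tau\le C_\alpha\|f\|. \tag{4.1.6}
$$

**Lemma 4.2.** *Let $J\ge1$, let $t_0,\dots,t_{J-1}\ge1$, and let $m\ge2\alpha$ be an integer. For $\tau\in\mathbb N$, put $t_j:=\tau$ for $J\le j<J+m$, and $t_j:=1$ for $j\ge J+m$. There is $C\ge1$, independent of $\tau$, such that for all large $\tau$ some balanced sequence satisfies:*

(1) $\|y_0\|_\tau\le C$;

(2) $\|y_j\|\ge\frac12$ *for* $j\le\tau^{2-2\alpha/m}$;

(3) $y_j=0$ *for all large $j$.*

*Proof.* All $O$-estimates refer to $\tau\to\infty$. Identify a plane in $E$ with $\mathbb C$, and choose orthonormal vectors $f_0,\dots,f_{J+m}$ orthogonal to it. Put

$$
\omega:=\tau^{\alpha/m-1},\qquad\xi:=1-\omega^2+\mathrm i\omega\sqrt{1-\omega^2},\qquad w:=(\omega\xi^l)_{l\ge0}.
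$$

Then $|\xi|^2=\operatorname{Re}\xi=1-\omega^2$ and $|1-\xi|=\omega$. So $\|w\|=1$, $Tw=\xi w$, and $\langle w,Bw\rangle=\omega^2$. Since $\tau\le\omega^{-2}\le\tau^2$, (4.1.5) with $t=\omega^{-2}$ gives

$$
\|w\|_\tau=O\bigl((\tau\omega^2)^{-\alpha}\bigr)=O(\tau^\alpha). \tag{4.2.1}
$$

Let $w'$ be a truncation of $w$ to an initial segment, long enough that $\|w-w'\|_\tau\le\frac1{20}$. Let $v$ have its first $\tau$ entries equal to $\tau^{-1/2}f_{J+m}$, and the others zero. Define

$$
y_{J+m+l}:=T^l(w'+v)\qquad(l\ge0).
$$

The entries of $y=w'+v$ satisfy $y(l+1)\perp y(l)-y(l+1)$ for every $l$. Hence (4.1.1) holds for $j\ge J+m$, and (3) is clear. For $l\le\omega^{-2}$ and large $\tau$,

$$
\|y_{J+m+l}\|\ge(1-\omega^2)^{l/2}-\tfrac1{20}\ge\tfrac12 .
$$

Norms do not increase along a balanced sequence, so (2) will follow once the earlier terms are constructed.

Put $c_{J+m}:=1$. For $j=J+m-1,\dots,0$ define

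$$
c_j:=\frac{c_{j+1}}{1-t_j(1-\xi)},\qquad\tilde y_j:=c_jw+G_{t_j}(y_{j+1}-c_{j+1}w),
$$

$$
y_j:=\tilde y_j+\kappa_{t_j}(f_j)-\frac{a_j}{b_j}\,\kappa_{t_j}(f_{j+1}),
$$

where

$$
a_j:=\langle y_{j+1},\tilde y_j-y_{j+1}\rangle,\qquad b_j:=\langle y_{j+1},\kappa_{t_j}(f_{j+1})\rangle .
$$

**Claim 1.** *These terms are well defined and satisfy (4.1.1). Moreover, $1/b_j=O(1)$ for $j\ne J-1$, and $1/b_{J-1}=O(\tau^{1/2})$.*

By downward induction, the entries of $y_{j+1}$ lie in $\mathbb C\oplus\operatorname{span}\{f_{j+1},\dots,f_{J+m}\}$. The $f_{j+1}$-component of $y_{j+1}$ is $v$ if $j+1=J+m$, and is $\kappa_{t_{j+1}}(f_{j+1})$ otherwise.

In the first case, $b_j\ge1-(1-1/\tau)^\tau\ge1-e^{-1}$. In the second, $b_j=1$ if $j\ge J$, and $b_j\ge(t_jt_{j+1})^{-1/2}$ by (4.1.3) if $j<J$. This gives the stated bounds.

Next, $(I-t_jB)y_j=(I-t_jB)\tilde y_j=y_{j+1}$. Since $y_{j+1}\perp\kappa_{t_j}(f_j)$, we also have $\langle y_{j+1},y_j-y_{j+1}\rangle=a_j-a_j=0$.

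**Claim 2.** *$c_j=O(1)$ for $0\le j\le J+m$, and $c_0=O(\tau^{-\alpha})$.*

We have $|1-\tau(1-\xi)|\ge\tau\omega-1=\tau^{\alpha/m}-1$, and this factor occurs $m$ times. For $j<J$, the factor $1-t_j(1-\xi)$ tends to $1$.

**Claim 3.** *$\|y_j-c_jw\|_\tau=O(1)$ for $0\le j\le J+m$.*

For $j=J+m$ this holds because $\|v\|_\tau\le2^\alpha$. Suppose it holds for $j+1$. By (4.1.6), it is enough to show that $a_j/b_j=O(1)$. The norms $\|y_{j+1}\|$ and $\|\tilde y_j\|$ are $O(1)$, and hence so is $a_j$. This settles every case except $j=J-1$.

In that case, with $t=t_{J-1}$,

$$
\tilde y_{J-1}-y_J=(c_{J-1}-c_J)w-(G_t-I)(c_Jw)+(G_t-I)y_J .
$$

The first term is $O(\omega)$ because $|1-\xi|=\omega$, and the second is $O(\omega)$ by (4.1.2). By (4.1.1) at the index $J$,

$$
\tau\langle y_J,By_J\rangle=\|y_J\|^2-\|y_{J+1}\|^2=O(1),
$$

so the third term is $O(\tau^{-1/2})$, again by (4.1.2). Since $\omega\le\tau^{-1/2}$, we get $a_{J-1}=O(\tau^{-1/2})$. Together with Claim 1, this proves Claim 3.

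Claims 2 and 3 and (4.2.1) give $\|y_0\|_\tau\le|c_0|\,\|w\|_\tau+O(1)=O(1)$, which is (1). □

*Proof of Theorem 4.1.* Split $E$ into an orthogonal sum of infinite-dimensional subspaces $E_1,E_2,\dots$. Start with $J_1:=1$ and $t_0:=1$.

At stage $i$, the steps $t_j$ with $j<J_i$ are already fixed. Apply Lemma 4.2 in $\ell_2(E_i)$ with $J=J_i$ and $m=m_i:=\lceil2\alpha\rceil+i$, and let $C_i$ be its constant. Choose an admissible $\tau_i\ge(2^{i+1}C_i)^i$, and let $(y^{(i)}_j)_j$ be the resulting sequence. Choose $J_{i+1}>J_i+m_i$ so that $y_j^{(i)}=0$ for $j\ge J_{i+1}$, and fix the steps with $j<J_{i+1}$ as in the lemma.

Zero terms satisfy (4.1.1) for any step. Hence every $(y_j^{(i)})_j$ is balanced for the final sequence of steps. The spaces $\ell_2(E_i)$ are mutually orthogonal, so

$$
x_j:=\sum_{i\ge1}2^{-i}C_i^{-1}\tau_i^{-\alpha}\,y_j^{(i)}
$$

is balanced as well.

Put $x:=x_0$. By (4.1.4), $\|T^nx\|\le(n+1)^{-\alpha}$. Since $t_0=1$, we have $x_1=Tx$, and so $A_T^N(Tx)=x_{N+1}$. For $N_i:=\lfloor\tau_i^{2-2\alpha/m_i}\rfloor-1$, Lemma 4.2(2) gives

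$$
\|A_T^{N_i}(Tx)\|\ge2^{-i-1}C_i^{-1}\tau_i^{-\alpha}\ge\tau_i^{-\alpha-1/i}=N_i^{-\alpha/2+o(1)} .\qquad\square
$$

We now return to an arbitrary nonexpansive linear $T$ and the notation of Section 2, and show that the exponent $\alpha/2$ is exact when $\alpha<\frac12$. The proof uses a monotone product of the error and an auxiliary quantity, in the spirit of the analysis of greedy algorithms by DeVore and Temlyakov [7].

**Lemma 4.3.** *For each $K>0$, the sequence $(r_j\|F_Kz_j\|)_j$ is nonincreasing.*

*Proof.* Write $z=z_j$, $z'=z_{j+1}$, $y=F_Kz$, and $y'=F_Kz'$. We may assume $z'\ne0$. Since $y'=y-t_jBy$ and $KBy=z-y$,

$$
y=\frac{Ky'+t_jz}{K+t_j}. \tag{4.3.1}
$$

Define $\varphi,\psi\in[0,\pi/2)$ by $\cos\varphi=\|z'\|/\|z\|$ and $\cos\psi=\|y'\|/\|z'\|$. The angle between $z$ and $z'$ is $\varphi$. The angle between $z'$ and $y'$ is at most $\psi$, because $\langle y',z'\rangle\ge\|y'\|^2$. So the angle between $z$ and $y'$ is at most $\varphi+\psi$.

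On the arc joining the directions of $z$ and $y'$ there is therefore a unit vector $f$ making an angle at most $\psi$ with $z$ and at most $\varphi$ with $y'$. Then

$$
\langle y',f\rangle\ge\|y'\|\cos\varphi,\qquad\langle z,f\rangle\ge\|z\|\cos\psi\ge\|y'\| .
$$

By (4.3.1), $\|y\|\ge\langle y,f\rangle\ge\|y'\|\cos\varphi$, which is the assertion. □

**Theorem 4.4.** *For each $0<\alpha<\frac12$ there is a constant $C(\alpha)$ with the following property. If $T$ is a nonexpansive linear operator and $\|T^nx-P_Mx\|\le(n+1)^{-\alpha}$ for all $n\ge0$, then*

$$
\|A_T^N(Tx)-P_Mx\|\le C(\alpha)\,(N+1)^{-\alpha/2}\qquad\text{for all }N\ge0 .
$$

*Proof.* We may take $x\in M^\perp$ and $z_0=Tx$. Lemma 2.3(2) with $n=\lfloor K\rfloor$ gives $\|F_Kz_0\|\le3K^{-\alpha}$ for every $K>0$. Put

$$
s_j:=\Bigl(\sum_{l<j}t_l^2\Bigr)^{1/2},\qquad D:=\max_{j\le N}\,r_js_{j+1}^\alpha,\qquad\theta:=32^{-1/(1-2\alpha)} .
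$$

Since $s_{N+1}^2\ge(N+1)/4$, it suffices to prove that $D<12(4/\theta)^\alpha$.

Suppose not. Let the maximum be attained at $j=p$, and write $r=r_p$ and $s=s_{p+1}$. Thus $D=rs^\alpha$, and

$$
r_j\le r\,(s/s_{j+1})^\alpha\qquad(j\le p). \tag{4.4.1}
$$

Choose $i\le p$ with $s_i\le\theta s<s_{i+1}$. Then

$$
\sum_{l<i}t_l^2r_l^2\le D^2\sum_{l<i}\frac{s_{l+1}^2-s_l^2}{s_{l+1}^{2\alpha}}\le D^2\int_0^{s_i^2}u^{-\alpha}\,du\le2D^2(\theta s)^{2-2\alpha}.
$$

With $K:=s/4$, Lemma 2.3(3) gives

$$
\|F_Kz_i\|\le r\Bigl(\frac{3\cdot4^\alpha}{D}+8\theta^{1-\alpha}\Bigr).
$$

For $i\le j\le p$ we have $r_i/r_j\le r_i/r\le\theta^{-\alpha}$ by (4.4.1). So Lemma 4.3 yields

$$
\|F_Kz_j\|\le r\Bigl(\frac{3(4/\theta)^\alpha}{D}+8\theta^{1-2\alpha}\Bigr)\le\frac r2 .
$$

By Lemma 2.3(1), $\|Bz_j\|\ge2r/s$ for these $j$.

Finally, choose $q$ with $s_q\le s/2<s_{q+1}$. Then $i\le q\le p$, and (2.0.1) gives

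$$
r_q^2\ge\sum_{j=q}^pt_j^2\|Bz_j\|^2\ge\frac{4r^2}{s^2}\,(s^2-s_q^2)\ge3r^2 .
$$

But (4.4.1) gives $r_q^2\le4^\alpha r^2\le2r^2$. Since $r>0$, this is a contradiction. □

**Open Problem.** Theorem 4.1 holds for every $\alpha>0$, but we have proved Theorem 4.4 only for $\alpha<\frac12$. Does it hold for all $\alpha>0$?
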